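# Generalized Schwarz Algorithms for Obstacle Problems: An Exact Convergence Criterion and a Variant with Polylogarithmic Dependence on the Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhou, Zeng and Tang proved that their additive and multiplicative generalized Schwarz algorithms for the discrete obstacle problem converge when the interface layers are disjoint. We replace this hypothesis by a necessary and sufficient one. We also obtain geometric rates that are uniform in the load and the obstacles; the multiplicative rate needs a compatibility condition, which their hypothesis implies. We then construct a variant in which the Robin condition is imposed weakly and its parameter runs through a prescribed cycle. Consider a symmetric second-order elliptic operator, a quasi-uniform mesh, and a regular partition of a convex domain into convex cells of size $H$, extended by an overlap $\delta$. With sufficient damping, the variant needs $O(H^{-2}(1+\log(H/\delta))^\gamma)$ parallel sweeps of subdomain solves per digit. The constants, including $\gamma$, do not depend on $H$, $\delta$, the mesh size, the load or the obstacles.

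**Keywords**—Variational inequalities, Obstacle problems, Generalized Schwarz algorithms, Robin conditions, Convergence rate.

## 1. INTRODUCTION

The classical Schwarz algorithm couples overlapping subproblems through Dirichlet data [1], and it slows down as the overlap $\delta$ shrinks. For linear equations, Robin data are a well-known remedy [2,3]. In two-subdomain model problems, an optimized Robin parameter lowers the iteration count from order $\delta^{-1}$ to order $\delta^{-1/3}$ [4]. Cycles of parameters give further gains in separable geometries [5,6].

For obstacle problems, geometric rates of the classical algorithms are proved in [7–9]. The resulting iteration bounds grow at least linearly in $H/\delta$, where $H$ is the subdomain size. Park has characterized the contraction factor of successive subspace correction by a variational identity [10], and has accelerated the additive algorithm numerically by momentum [11]. Zhou, Zeng and Tang [12] introduced generalized Schwarz algorithms, with Robin conditions, for the obstacle problem. They proved convergence, without a rate, when the layers of nodes along different interfaces are disjoint, and they observed large gains in experiments. Further convergence results are given in [13–15], the last including a geometric estimate, and a linear model problem is analyzed quantitatively in [16]. We know of no earlier proof that Robin conditions improve the order of dependence on the overlap uniformly over obstacle problems.

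This paper strengthens the convergence theorems of [12] in two ways.

First, we determine exactly when the algorithms of [12] converge for all data: every nodal basis function must be an admissible correction for some subdomain. The additive algorithm then converges geometrically. So does the multiplicative one under a compatibility condition, which holds for two subdomains and in all cases covered by [12]. However, in a two-subdomain model no choice of parameters gives a factor better than $1-O(\delta)$.

Second, and mainly, we give a modified algorithm whose cost grows only like a power of $\log(H/\delta)$. It applies to quasi-uniform meshes and regular convex decompositions of a convex domain, in any dimension and with cross points. It needs neither a discrete maximum principle nor any information on the contact set. In one and two dimensions, a coarse space replaces the one-level factor $H^{-2}$ by $1+\log(H/h)$. The damping must be chosen from an upper bound on a geometric constant, and the exponent we obtain is large, so this is an asymptotic result.

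Section 2 states the problem and the algorithms of [12], and Section 3 proves the convergence theorems for them. Section 4 constructs and analyzes the new algorithm. Section 5 gives examples with lower bounds.

## 2. OBSTACLE PROBLEM AND GENERALIZED SCHWARZ ALGORITHMS

Let $\Omega\subset\mathbb R^d$ be a bounded polyhedral domain with a conforming simplicial mesh of maximal diameter $h$. Let $\widetilde V^h$ be the space of continuous piecewise linear functions, and $V^h=\widetilde V^h\cap H_0^1(\Omega)$. Denote the set of interior nodes by $\Omega_h$ and the nodal basis functions by $\lambda_p$. Put
$$a(u,v)=\int_\Omega (A\nabla u\cdot\nabla v+a_0uv)\,dx,\qquad \|v\|^2=a(v,v),$$
where $A$ is symmetric, bounded and uniformly positive definite, and $0\le a_0\in L^\infty(\Omega)$. Let $f\in L^2(\Omega)$, and let
$$K^h=\{v\in V^h:\phi\le v\le\psi\text{ on }\Omega_h\},$$
where $\phi\le\psi$ and the values $\phi=-\infty$, $\psi=+\infty$ are allowed. The discrete obstacle problem is to find $u_h\in K^h$ with
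$$a(u_h,v-u_h)\ge(f,v-u_h),\qquad\forall v\in K^h.\tag{1}$$

Write $J(v)=\frac12\|v\|^2-(f,v)$, $J'(u)v=a(u,v)-(f,v)$ and $\Delta(u)=J(u)-J(u_h)$. For $u\in K^h$ and $e=u_h-u$,
$$\Delta(u)=-J'(u)e-\tfrac12\|e\|^2\ge\tfrac12\|e\|^2.\tag{2}$$
We denote by $\chi\circ v$ the piecewise linear function with nodal values $\chi(p)v(p)$.

Let $\Omega=\bigcup_{i=1}^m\Omega_i$, where each $\Omega_i$ is the interior of a union of closed elements. Put $\Gamma_i=\Omega_h\cap\partial\Omega_i$, and let $\Gamma_i'$ be the set of nodes in $\Omega_i$ adjacent to $\Gamma_i$. The Robin operator of [12] is
$$g_i(v)=\theta_iv+(1-\theta_i)\frac{\partial v}{\partial n_i}\quad\text{at }p\in\Gamma_i,\qquad0<\theta_i\le1.$$
The derivative is a difference quotient taken from inside $\Omega_i$. Thus $g_i(v)(p)$ is a linear combination of the values of $v$ on the *stencil* of $p$, which consists of $p$ and its neighbors in $\Omega_h\cap\overline\Omega_i$. Define
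$$V_i=\{v\in V^h:v=0\text{ on }\Omega_h\setminus\overline\Omega_i,\ g_i(v)=0\text{ on }\Gamma_i\}.$$
The algorithms of [12] can then be written as follows.

**ALGORITHM AGSA.**

Step 1. Choose $u^0\in K^h$ and $\omega_i>0$ with $\sum_i\omega_i=1$. Set $n=0$.

Step 2. For each $i$, let $u^{n,i}$ minimize $J$ over $K^h\cap(u^n+V_i)$.

Step 3. Set $u^{n+1}=\sum_i\omega_iu^{n,i}$, increase $n$, and return to Step 2.

**ALGORITHM MGSA.**

Step 1. Choose $u^0\in K^h$. Set $n=0$.

Step 2. Set $u^{n,0}=u^n$. For $i=1,\dots,m$, let $u^{n,i}$ minimize $J$ over $K^h\cap(u^{n,i-1}+V_i)$.

Step 3. Set $u^{n+1}=u^{n,m}$, increase $n$, and return to Step 2.

Estimates in terms of the overlap require some regularity.

**CONDITION R.** The domain $\Omega$ is convex, and the mesh is shape regular and quasi-uniform. The domain is partitioned into open convex polytopes $D_1,\dots,D_m$ of diameter at most $H$, each containing a ball of radius $c_0H$. Each *interface*, that is, each set $F=\overline D_i\cap\overline D_j$ of dimension $d-1$, contains a $(d-1)$-dimensional ball of radius $c_0H$. Finally, $h\le\delta\le H$, and $\Omega_i$ is formed by the elements that meet $U_i(\delta)$, where
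$$U_i(t)=\{x\in\Omega:\operatorname{dist}(x,D_i)<t\}.$$

Under Condition R, the constants $c$, $C$ and those implied by $\lesssim$ depend only on $\Omega$, $c_0$, the mesh constants and the coefficient bounds. Any ball of radius $O(H)$ meets boundedly many cells. We write $\|\cdot\|_U$ for the $L^2$ norm on a domain or surface $U$, and put
$$\|v\|_{\varrho,U}^2=\|\nabla v\|_U^2+\varrho^{-2}\|v\|_U^2,\qquad F(t)=\{x\in\Omega:\operatorname{dist}(x,F)<t\}.$$

**LEMMA 1.** *Assume Condition R. For $v\in\widetilde V^h$, $0<\varrho\le H$ and any interface $F\subset\partial D_i$,*
$$\varrho^{-1}\big(\|v\|_{\partial D_i}^2+\|v\|_{\partial\Omega_i}^2\big)\lesssim\|v\|_{\varrho,U_i(3H)}^2,\tag{3}$$
$$\varrho^{-2}\|v\|_{F(2\varrho)}^2\lesssim\varrho^{-1}\|v\|_F^2+\|\nabla v\|_{F(4\varrho)}^2,\tag{4}$$
$$\|v\|_{H,\Omega_i}^2\lesssim H^{-1}\|v\|_{\partial\Omega_i}^2+\|\nabla v\|_{\Omega_i}^2,\tag{5}$$
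$$\|v\|_F^2\lesssim\|v\|_{\partial\Omega_i}^2+\delta\|\nabla v\|_{\Omega_i}^2.\tag{6}$$

**PROOF.** Let $x_0$ be the center of the ball in $D_i$, and apply the divergence theorem to $(x-x_0)v^2$. On $\Omega_i$ this gives (5). On the convex sets $U=D_i$ and $U=U_i(t)$, $t\le3H$, we have $(x-x_0)\cdot n\ge c_0H$ on $\partial U$, and we obtain
$$\varrho^{-1}\|v\|_{\partial U}^2\lesssim\|v\|_{\varrho,U}^2.$$
This proves (3) for $\partial D_i$ and for $\partial\Omega_i\cap\partial\Omega$.

Every other face of $\partial\Omega_i$ belongs to an element on which $\delta\le\operatorname{dist}(\cdot,D_i)\le\delta+2h$. By the inverse inequality and the coarea formula, these faces contribute at most $Ch^{-1}\int_\delta^{\delta+2h}\|v\|_{\partial U_i(t)}^2\,dt$ to $\|v\|_{\partial\Omega_i}^2$. This completes (3).

For (4), cover $F(2\varrho)$ by balls of radius $4\varrho$ centered at a maximal $2\varrho$-separated subset of $F$. They have bounded overlap. Each meets $\Omega$ and $D_i$ in convex sets of inradius $\gtrsim\varrho$, and meets $F$ in a set of measure $\gtrsim\varrho^{d-1}$. Apply the scaled Poincaré and trace inequalities on these sets and sum.

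For (6), follow the outer normal of $D_i$ from $x\in F$ to its first intersection with $\partial\Omega_i$. This segment has length at most $2\delta$. Integrate the derivative of $v$ along it, square, and integrate over $F$. Orthogonal projection onto $F$ does not increase surface measure, so (6) follows. ∎

We also use the partitions of unity
$$\zeta_i^\varrho=\frac{(\varrho-\operatorname{dist}(\cdot,D_i))_+}{\sum_j(\varrho-\operatorname{dist}(\cdot,D_j))_+},\qquad0<\varrho\le H.$$
Their Lipschitz constants are $O(1/\varrho)$. Hence, on each element $T$,
$$\|\zeta_i^\varrho\circ v\|_{\varrho,T}\lesssim\|v\|_{\varrho,T},\qquad v\in\widetilde V^h.\tag{7}$$

**REMARK 1.** Suppose $x\in\Omega$ is at distance less than $t$ from two different cells. By convexity of $\Omega$, a segment in general position joins these cells inside $\Omega$ and within distance $t$ of $x$. The cells are therefore linked by a chain of interfaces $F$, each with $x\in F(t)$.

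## 3. CONVERGENCE THEOREMS

In this section, Condition R is used only in Corollary 5. The hypothesis of [12] is the following; for $m=2$ it is called Condition A there.

**CONDITION B.** If $i\ne j$ and $\Omega_i\cap\Omega_j\ne\emptyset$, then $\Gamma_i\cup\Gamma_i'$ and $\Gamma_j\cup\Gamma_j'$ are disjoint.

This excludes subdomain boundaries that cross. We replace it by a weaker condition.

**CONDITION C.** For every $p\in\Omega_h$ there is an $i$ with $\lambda_p\in V_i$.

Call weights $\chi_i:\Omega_h\to[0,1]$ *admissible* if $\sum_i\chi_i=1$ and $\lambda_p\in V_i$ whenever $\chi_i(p)>0$. Admissible weights exist exactly when Condition C holds. Call them *compatible* if, in addition, $\chi_i\circ V_j\subset V_j$ for all $i,j$. Given admissible weights, let $S\ge1$ satisfy
$$\sum_i\|\chi_i\circ v\|^2\le S\|v\|^2,\qquad\forall v\in V^h.\tag{8}$$
Let $\nu\le m$ be the largest number of spaces $V_j$ that are not $a$-orthogonal to a given $V_i$.

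**LEMMA 2.** *Under Condition B there are compatible weights that do not depend on the $\theta_i$. If $m=2$, all admissible weights are compatible.*

**PROOF.** Let $\eta_i$ be the indicator of $(\Omega_h\cap\Omega_i)\setminus\Gamma_i'$. Then $\eta_i(p)=1$ implies $\lambda_p\in V_i$.

Consider the stencil of $p\in\Gamma_j$. It lies in $\Gamma_j\cup\Gamma_j'$, so $\eta_j=0$ on it. Suppose it contains a node of $\Omega_i$, $i\ne j$. Then $\Omega_i\cap\Omega_j\ne\emptyset$, so the stencil avoids $\Gamma_i\cup\Gamma_i'$. All neighbors of a node of $\Omega_i$ lie in $\overline\Omega_i$. It follows that $p\in\Omega_i$, and then that $\eta_i=1$ on the whole stencil. Hence every $\eta_i$ is constant on every stencil.

Since $p$ belongs to some $\Omega_i$ with $i\ne j$, one of these constants is $1$. Every node of $\Gamma_j'$ lies in a stencil, so $\max_i\eta_i=1$ on $\Omega_h$. The weights $\chi_i=\eta_i\prod_{j<i}(1-\eta_j)$ are therefore admissible and constant on stencils, and so compatible.

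If $m=2$ and $v\in V_1$, then $\chi_1\circ v\in V_1$ and $\chi_2\circ v=v-\chi_1\circ v\in V_1$. The same argument applies to $V_2$. ∎

The next proof adapts the stable decomposition technique of [7,9].

**THEOREM 3.** *Let $f,\phi,\psi$ and $u^0\in K^h$ be arbitrary. For admissible weights, Algorithm AGSA satisfies*
$$\Delta(u^{n+1})\le\Big(1-\frac{\min_i\omega_i}{S}\Big)\Delta(u^n).$$
*For compatible weights, Algorithm MGSA satisfies*
$$\Delta(u^{n+1})\le\Big(1-\frac1{1+5\nu^2S}\Big)\Delta(u^n).$$

**PROOF.** For AGSA, put $e=u_h-u^n$. The function $u^n+S^{-1}\chi_i\circ e$ is feasible for the $i$th subproblem. By (8) and (2),
$$\sum_i\big(J(u^n)-J(u^{n,i})\big)\ge-\frac1SJ'(u^n)e-\frac1{2S}\|e\|^2=\frac{\Delta(u^n)}S.$$
Each term on the left is nonnegative, so convexity of $J$ gives the first estimate.

For MGSA, put $w_i=u^{n,i}-u^{n,i-1}\in V_i$. Testing the $i$th variational inequality with $u^{n,i-1}$ and summing gives
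$$W_n^2:=\sum_i\|w_i\|^2\le2\big(\Delta(u^n)-\Delta(u^{n+1})\big).\tag{9}$$
Now put $e=u_h-u^{n+1}$ and
$$z_i=\chi_i\circ e+\sum_{j>i}\chi_i\circ w_j-\sum_{j<i}\chi_j\circ w_i.$$
Then $\sum_iz_i=e$, and $z_i\in V_i$ by compatibility. Moreover,
$$u^{n,i}+z_i=\chi_i\circ u_h+\sum_{j<i}\chi_j\circ u^{n,i-1}+\sum_{j>i}\chi_j\circ u^{n,i}\in K^h.$$
Hence $J'(u^{n,i})z_i\ge0$, and (2) yields
$$\Delta(u^{n+1})+\tfrac12\|e\|^2\le-\sum_i\sum_{j>i}a(w_j,z_i)\le\nu W_n\Big(\sum_i\|z_i\|^2\Big)^{1/2}.$$
Since $\chi_i\circ w_j\in V_i\cap V_j$, each sum in the definition of $z_i$ has at most $\nu$ nonzero terms. By (8),
$$\Big(\sum_i\|z_i\|^2\Big)^{1/2}\le\sqrt S\,\|e\|+2\sqrt{\nu S}\,W_n.$$
Young's inequality gives $\Delta(u^{n+1})\le\frac52\nu^2SW_n^2$. Combining this with (9) proves the second estimate. ∎

**THEOREM 4.** *Each of the Algorithms AGSA and MGSA converges to $u_h$ for all $f,\phi,\psi$ and all $u^0\in K^h$ if and only if Condition C holds.*

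**PROOF.** Assume Condition C. Theorem 3 covers AGSA. For MGSA, (9) holds without compatibility. Thus the iterates are bounded and $W_n\to0$. Along any subsequence with $u^n\to u^*$, all $u^{n,i}$ tend to $u^*\in K^h$. Given $p$, choose $i$ with $\lambda_p\in V_i$. Then
$$\big(v(p)-u^{n,i}(p)\big)J'(u^{n,i})\lambda_p\ge0,\qquad\forall v\in K^h.$$
Passing to the limit and summing over $p$ shows that $u^*$ solves (1). Hence the whole sequence converges to $u_h$.

Conversely, suppose $\lambda_p$ lies in no $V_i$. Then $\sum_{q\ne p}|v(q)|$ is a norm on each $V_i$. So there is an $M$ with $|v(p)|\le M\sum_{q\ne p}|v(q)|$ on all these spaces. Take $\phi=0$, $\psi=1$, $u^0=0$, and choose $f\in V^h$ with
$$(f,\lambda_p)=1,\qquad(f,\lambda_q)=-M\quad(q\ne p).$$
On $K^h\cap V_i$ we have $J(v)\ge\frac12\|v\|^2$, so both algorithms stay at $0$. But $J(t\lambda_p)<0$ for small $t>0$, so $u_h\ne0$. ∎

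**COROLLARY 5.** *Assume Condition R and $\delta\ge2h$. For all $\theta_i$ and all data, each step of AGSA multiplies $\Delta$ by at most $1-c\,\delta H\min_i\omega_i$. If $m=2$, each step of MGSA multiplies it by at most $1-c\delta$.*

**PROOF.** The weights $\chi_i=\zeta_i^{\delta/2}$ vanish on $\Gamma_i'$ and at interior nodes outside $\Omega_i$, so they are admissible. By Remark 1, they are constant on every element not contained in $\bigcup_F\overline{F(\delta)}$. As in the small-overlap analysis of [17], we get from (7), (4), (3) and Friedrichs' inequality that
$$\sum_i\|\chi_i\circ v\|^2\lesssim\|v\|^2+\delta^{-1}\sum_F\|v\|_F^2\lesssim\frac H\delta\|v\|_{H,\Omega}^2\lesssim\frac{\|v\|^2}{\delta H}.$$
Now apply Theorem 3 and Lemma 2, noting that $H\gtrsim1$ when $m=2$. ∎

## 4. GENERALIZED SCHWARZ ALGORITHM WITH A CYCLE OF PARAMETERS

Throughout this section we assume Condition R. Let $X$ be the space of tuples $w=(w_1,\dots,w_m)$, where $w_i$ is the restriction to $\overline\Omega_i$ of a function in $V^h$. Define $R:V^h\to X$ and $Z:X\to V^h$ by
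$$Rv=(v|_{\overline\Omega_i})_i,\qquad Zw=\sum_i\zeta_i^\delta\circ w_i.$$
Then $ZRv=v$. Let $\Sigma$ be the union of the interfaces, and put $[w]=w_i-w_j$ on the interface between $D_i$ and $D_j$, $i<j$. With $a_i$ denoting the form $a$ integrated over $\Omega_i$, define the quadratic forms
$$b(w)=\sum_i\|w_i\|_{\partial\Omega_i}^2,\qquad E(w)=\sum_ia_i(w_i,w_i)+H^{-1}b(w),$$
$$N_{s,t}(w)=E(w)+s\,b(w)+t\|[w]\|_\Sigma^2,\qquad s,t\ge0.$$
By (5), $E$ is positive definite. We write $N_{s,t}(\cdot,\cdot)$ for the associated bilinear form.

A *box* is a set $B\subset X$ that contains $0$ and is defined by confining each nodal value $w_i(p)$ to a closed interval. Let $B(y)$ be the box in which $w_i(p)$ lies between $0$ and $y_i(p)$. If $y\in B$, then $B(y)\subset B$. If $x\in B(y)$, then $y-x\in B(y)$.

For a linear functional $\ell$ on $X$ and $q\in L^2(\Sigma)$, write $(\ell-q)(w)=\ell(w)-(q,[w])_\Sigma$. Given a box $B$, put
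$$P_{s,t}(\ell;w)=\ell(w)-\tfrac12N_{s,t}(w),$$
$$\Psi_{s,t}(\ell;q)=\max_{x\in B}P_{s,0}(\ell-q;x)+\frac{\|q\|_\Sigma^2}{2t}\qquad(t>0).$$
Both terms of $\Psi_{s,t}$ are nonnegative. Young's inequality gives
$$P_{s,t}(\ell;w)\le\Psi_{s,t}(\ell;q),\qquad\forall w\in B,\ q\in L^2(\Sigma).\tag{10}$$

Maximizing $P_{s,0}(\ell;\cdot)$ over $B=\prod_iB_i$ splits into $m$ independent problems. With $\sigma=s+1/H$ and $\ell_i$ the $i$th component of $\ell$, they read: find $x_i\in B_i$ such that
$$a_i(x_i,v-x_i)+\sigma\int_{\partial\Omega_i}x_i(v-x_i)\ge\ell_i(v-x_i),\qquad\forall v\in B_i.\tag{11}$$
This is an obstacle problem on $\Omega_i$ with a weakly imposed Robin condition, corresponding to $\theta=\sigma/(1+\sigma)$ and the conormal derivative. We call the parallel solution of (11) for all $i$ a *sweep*.

The algorithm treats a range $[s,t]$ of parameters by splitting it at $r=\sqrt{st}$. The upper half supplies an interface flux. The lower half uses this flux to compute a correction, whose jumps are then reduced by a gluing step.

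Fix $\kappa\ge1$, and put
$$\tau=\frac1{14\kappa},\qquad\beta=\frac\tau8,\qquad\eta=\frac1{8\kappa}.$$
Let $k\ge2$ be the least integer with $(1-\beta)^{k-1}\le\beta\eta$. In the following three procedures, $1/H\le s\le t\le1/\delta$.

**PROCEDURE CORRECT$(s,t,\ell,B)$.** If $t\le4s$, compute $x$ from (11) and return $(x/\kappa,0)$. Otherwise compute
$$(w',q')=\mathrm{SOLVE}(r,t,\ell,B),\qquad(w'',q'')=\mathrm{SOLVE}(s,r,\ell-q',B),$$
and $x=\mathrm{GLUE}(r,t,w'')$. Return $\big(\frac34w'+\frac\tau4x,\ q'+q''\big)$.

**PROCEDURE SOLVE$(s,t,\ell,B)$.** Set $w^0=0$. For $j=0,\dots,k-1$, compute
$$(z^j,q^j)=\mathrm{CORRECT}\big(s,t,\ell-N_{s,t}(w^j,\cdot),B-w^j\big),\qquad w^{j+1}=w^j+z^j.$$
Return $(w^k,\ q^{k-1}+t[w^{k-1}])$.

**PROCEDURE GLUE$(s,t,y)$.** Put
$$G(x)=E(x)+s\,b(x-y)+t\|[x]\|_\Sigma^2.$$
If $t\le4s$, return $y$. Otherwise compute $y'=\mathrm{GLUE}(s,r,y)$, $y''=\mathrm{GLUE}(r,t,y')$ and
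$$(z,q)=\mathrm{SOLVE}\big(s,t,-\tfrac12G'(y''),B(y)-y''\big),$$
where $G'$ is the derivative of $G$. Return $y''+z$.

**ALGORITHM CGSA1.**

Step 1. Choose $u^0\in K^h$. Set $n=0$.

Step 2. Put $\ell(w)=-J'(u^n)Zw$. Let $B$ be the box defined by $\phi\le u^n+w_i\le\psi$ on $\Omega_h\cap\overline\Omega_i$. Compute $(w,q)=\mathrm{SOLVE}(1/H,1/\delta,\ell,B)$, and set $\hat u^n=u^n+\kappa^{-1}Zw$.

Step 3. Set $u^{n+1}=\hat u^n$, increase $n$, and return to Step 2.

**ALGORITHM CGSA2.** Let $V^H\subset V^h$ be the linear finite element space on a shape regular, quasi-uniform coarse mesh of size comparable to $H$, of which the fine mesh is a refinement. Proceed as in CGSA1, but let $u^{n+1}$ be the mean of $\hat u^n$ and the minimizer of $J$ over $K^h\cap(u^n+V^H)$.

**REMARK 2.** Algorithm CGSA1 uses only sweeps, local linear operations and exchanges between neighboring subdomains. Its Robin parameters lie in $[2/H,2/\delta]$, and their sequence does not depend on the data. Unlike AGSA and MGSA, it has source terms on $\Sigma$, and the sweeps inside GLUE use auxiliary obstacles.

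Several ingredients are borrowed from linear solvers. Parameter cycles appear in [5,6], Robin solves weighted on both sides by a partition of unity in [18], and recursion with a fixed number of inner iterations in [19]. The truncation in Lemma 7 is related to the nonlinear interpolation of [7,8]. Estimate (13), which it yields, takes the place of Fourier analysis.

**LEMMA 6.** *There are linear maps $\mathcal E_i$ extending finite element functions on $\overline\Omega_i$ to elements of $\widetilde V^h$, such that*
$$\|\mathcal E_iv\|_{\varrho,\Omega}\lesssim\|v\|_{\varrho,\Omega_i},\qquad0<\varrho\le H.$$

**PROOF.** By Stein's theorem [20, Chapter VI], a bounded Lipschitz domain has a linear extension operator to $\mathbb R^d$ that is bounded in both $L^2$ and $H^1$, with bounds depending only on its Lipschitz character. The sets $H^{-1}U_i(\delta)$ are convex, with diameter at most $3$ and inradius at least $c_0$, so they are uniformly Lipschitz. Thus $v|_{U_i(\delta)}$ has an extension $\tilde v$ with $\|\tilde v\|_{\varrho,\mathbb R^d}\lesssim\|v\|_{\varrho,\Omega_i}$.

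Define $\bar v\in\widetilde V^h$ by letting $\bar v(p)$ be the mean of $\tilde v$ over the ball of radius $h$ about $p$. Jensen's and Poincaré's inequalities give $\|\bar v\|_{\varrho,\Omega}\lesssim\|\tilde v\|_{\varrho,\mathbb R^d}$. Let $\mathcal E_iv$ equal $v$ at the nodes of $\overline\Omega_i$ and $\bar v$ at all other nodes. The $L^2$ part of the estimate follows from the nodal values.

A node $p\in\overline\Omega_i$ lies in an element containing a point $x\in U_i(\delta)$. By convexity, $U_i(\delta)$ contains a ball of radius $c_0h$ within distance $Ch$ of $x$. Each point of this ball is joined to $p$, through $x$, by a path of length $O(h)$ in $\overline\Omega_i$. Comparing both $v(p)$ and $\bar v(p)$ with the mean of $v=\tilde v$ on this ball gives
$$h^{d-2}|v(p)-\bar v(p)|^2\lesssim\|\nabla v\|_{\Omega_i\cap Y_p}^2+\|\nabla\tilde v\|_{Y_p}^2,$$
where $Y_p$ is a ball of radius $O(h)$ about $p$. Summing over $p$ bounds $\|\nabla(\mathcal E_iv-\bar v)\|_\Omega^2$ as required. ∎

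**LEMMA 7.** *There is a constant $1\le\kappa_0\lesssim1$ with the following properties. For $w\in X$ and $1/H\le s\le1/\delta$,*
$$N_{s,4s}(w)\le\kappa_0N_{s,0}(w),\tag{12}$$
*and there is an $x\in B(w)$ with $[x]=0$ and*
$$E(x)+s\,b(x-w)\le\kappa_0N_{0,s}(w).\tag{13}$$
*Moreover, for $w\in X$ and $v\in V^h$,*
$$\|Zw\|^2\le\kappa_0N_{0,1/\delta}(w),\qquad N_{1/H,1/\delta}(Rv)\le\kappa_0\|v\|_{H,\Omega}^2.\tag{14}$$

**PROOF.** Estimate (12) follows from (6) and $s\delta\le1$. The second estimate in (14) follows from $[Rv]=0$ and (3) with $\varrho=H$.

We first glue the components of $w$ without regard to the box. Put
$$\varrho=1/s,\qquad\tilde w_i=\mathcal E_iw_i,\qquad g=\sum_j\zeta_j^\varrho\circ\tilde w_j.$$
By Lemma 6 and (5), $\sum_i\|\tilde w_i\|_{H,\Omega}^2\lesssim E(w)$. On $\Omega_i$,
$$w_i-g=\sum_j\zeta_j^\varrho\circ(\tilde w_i-\tilde w_j).$$
If the $j$th term is nonzero on an element of $\Omega_i$, every point $\xi$ of that element is at distance less than $2\varrho$ from both $D_i$ and $D_j$. For an interface $F$, let $v_F$ be the difference of the two extensions belonging to its cells, so that $v_F=[w]$ on $F$. By Remark 1,
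$$|\tilde w_i(\xi)-\tilde w_j(\xi)|\le\sum_{F:\ \xi\in F(2\varrho)}|v_F(\xi)|$$
for such $\xi\in\Omega$, and the sum has boundedly many terms. Therefore (7) and (4) give
$$\sum_i\|w_i-g\|_{\varrho,\Omega_i}^2\lesssim E(w)+\varrho^{-2}\sum_F\|v_F\|_{F(2\varrho)}^2\lesssim N_{0,s}(w).\tag{15}$$
In particular, $\|g\|_{H,\Omega}^2\lesssim N_{0,s}(w)$. For $s=1/\delta$ we have $g=Zw$, which proves the first estimate in (14).

Next we truncate. Put $z_i=\mathcal E_i(w_i-g)$, so that $g+z_i=w_i$ on $\overline\Omega_i$. At each node $p$, let $v(p)$ be the point nearest to $0$ in the interval
$$\big[\min_i(g+z_i)(p),\ \max_i(g+z_i)(p)\big].$$
Then $v(p)$ lies between $0$ and $w_i(p)$ whenever $p\in\overline\Omega_i$. Hence $v\in V^h$, and $x=Rv$ satisfies $x\in B(w)$ and $[x]=0$.

The truncation is $1$-Lipschitz for the maximum norm of its $m$ arguments. Thus, for any nodes $p,p'$,
$$|v(p)-g(p)|\le\max_i|z_i(p)|,$$
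$$|v(p)-v(p')|\le|g(p)-g(p')|+\max_i|z_i(p)-z_i(p')|.$$
Square these inequalities, bound the maxima by sums, and add over the elements. By shape regularity, Lemma 6 and (15),
$$\|v-g\|_{\varrho,\Omega}^2\lesssim\|\nabla g\|_\Omega^2+\sum_i\|z_i\|_{\varrho,\Omega}^2\lesssim N_{0,s}(w).$$
Finally, $x_i-w_i$ is the restriction of $v-g-z_i$. Applying (3) to this function and summing over $i$ gives $N_{s,0}(x-w)\lesssim N_{0,s}(w)$. Since $E(x)\le2E(w)+2E(x-w)$, we obtain (13). ∎

The next lemma shows that the constants do not deteriorate during the recursion.

**LEMMA 8.** *Let $\kappa\ge\kappa_0$ and $1/H\le s\le t\le1/\delta$.*

(a) *The output $(w,q)$ of CORRECT satisfies $w\in B$ and $P_{s,t}(\ell;w)\ge\beta\Psi_{s,t}(\ell;q)$.*

(b) *The output $(w,q)$ of SOLVE satisfies $w\in B$ and*
$$\Psi_{s,t}(\ell;q)-P_{s,t}(\ell;w)\le\eta P^*,\qquad P^*=\max_BP_{s,t}(\ell;\cdot).$$
*In particular, $P_{s,t}(\ell;w)\ge\frac12\Psi_{s,t}(\ell;q)\ge\frac12P^*$.*

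(c) *The output $x$ of GLUE satisfies $x\in B(y)$ and $G(x)\le4\kappa N_{0,s}(y)$.*

**PROOF.** Define the *depth* of $(s,t)$ as the least integer $L\ge0$ with $(t/s)^{2^{-L}}\le4$. We use induction on the depth, proving (a), (b) and (c) in this order. If $L\ge1$, both $(s,r)$ and $(r,t)$ have depth $L-1$, and $2s\le r\le t/2$.

(a) At depth zero, (12) gives
$$P_{s,t}(\ell;x/\kappa)\ge\kappa^{-1}P_{s,0}(\ell;x)=\kappa^{-1}\Psi_{s,t}(\ell;0),$$
and $\kappa^{-1}\ge\beta$. At positive depth, put
$$\Psi'=\Psi_{r,t}(\ell;q'),\qquad\Psi''=\Psi_{s,r}(\ell-q';q'').$$
Since $t\ge2r$ and $\|q'+q''\|_\Sigma^2\le2\|q'\|_\Sigma^2+2\|q''\|_\Sigma^2$,
$$\Psi_{s,t}(\ell;q'+q'')\le2\Psi'+\Psi''.\tag{16}$$
Part (b) at the smaller depth and $s\le r$ give
$$P_{s,t}(\ell;w')\ge\tfrac12\Psi',\qquad P_{s,r}(\ell-q';w'')\ge\tfrac12\Psi''.\tag{17}$$

Put $z=w''-x$. By (c) at the smaller depth, $x$ and $z$ lie in $B(w'')\subset B$, and
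$$E(x)+r\,b(z)+t\|[x]\|_\Sigma^2\le4\kappa N_{s,r}(w'').\tag{18}$$
Write
$$\ell(\tau x)=\tau(\ell-q')(w'')-(\ell-q')(\tau z)+(q',[\tau x])_\Sigma.$$
Since $\tau z\in B$, the definition of $\Psi'$ and Young's inequality give
$$(\ell-q')(\tau z)-(q',[\tau x])_\Sigma\le\Psi'+\frac{\tau^2}2\big(N_{r,0}(z)+t\|[x]\|_\Sigma^2\big).$$
Consequently,
$$P_{s,t}(\ell;\tau x)\ge\tau(\ell-q')(w'')-\Psi'-\frac{\tau^2}2M,$$
where $M=N_{r,0}(z)+t\|[x]\|_\Sigma^2+N_{s,t}(x)$.

Now $E(z)\le2E(w'')+2E(x)$ and $s\,b(x)\le2s\,b(w'')+r\,b(z)$. With (18), these give
$$M\le(2+12\kappa)N_{s,r}(w'')\le\tau^{-1}N_{s,r}(w'').$$
By (17), it follows that $P_{s,t}(\ell;\tau x)\ge\frac\tau2\Psi''-\Psi'$. The output $w=\frac34w'+\frac14\tau x$ lies in $B$, and concavity yields
$$P_{s,t}(\ell;w)\ge\tfrac18\Psi'+\tfrac\tau8\Psi''\ge\beta(2\Psi'+\Psi'').$$
Together with (16), this proves (a).

(b) By (a), all $w^j$ lie in $B$. Let $P_j$ and $\Psi_j$ be the two functionals for the shifted data $\ell-N_{s,t}(w^j,\cdot)$ and $B-w^j$. Expanding the squares shows that
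$$P_{s,t}(\ell;w^j+z)=P_{s,t}(\ell;w^j)+P_j(z),$$
$$\Psi_{s,t}(\ell;q+t[w^j])=P_{s,t}(\ell;w^j)+\Psi_j(q).$$
Thus $e_j=P^*-P_{s,t}(\ell;w^j)$ is the maximum of $P_j$ on $B-w^j$. By (a) and (10),
$$e_j\ge P_j(z^j)\ge\beta\Psi_j(q^j)\ge\beta e_j.$$
Hence $e_j\le(1-\beta)^jP^*$. The difference to be estimated equals
$$\Psi_{k-1}(q^{k-1})-P_{k-1}(z^{k-1})\le\beta^{-1}e_{k-1}\le\eta P^*.$$
The last assertion of (b) follows from (10) and $\eta\le\frac12$.

(c) At depth zero, $G(y)\le4N_{0,s}(y)$. At positive depth, the induction hypothesis gives $y''\in B(y')\subset B(y)$. Applying it twice, and using $2s\le r$, we find
$$\begin{aligned}G(y'')&\le E(y'')+r\,b(y''-y')+t\|[y'']\|_\Sigma^2+2s\,b(y'-y)\\&\le4\kappa\big(N_{0,r}(y')+s\,b(y'-y)\big)\le16\kappa^2N_{0,s}(y).\end{aligned}$$
In the call to SOLVE, the functional being maximized is $z\mapsto\frac12\big(G(y'')-G(y''+z)\big)$. By (b), (10) and (13), the output $x$ lies in $B(y)$ and satisfies
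$$G(x)\le\min_{B(y)}G+\eta\,G(y'')\le(\kappa+2\kappa)N_{0,s}(y).$$
This completes the induction. ∎

We can now prove the main result.

**THEOREM 9.** *Assume Condition R, fix $\kappa\ge\kappa_0$, and put $\gamma=\log_2(4k)$. One iteration of CGSA1 or CGSA2 contains at most*
$$k\big(1+\log_2(H/\delta)\big)^\gamma$$
*sweeps. For all $f,\phi,\psi$ and $u^0\in K^h$, the iterates belong to $K^h$. Algorithm CGSA1 satisfies*
$$\Delta(u^{n+1})\le\big(1-c\kappa^{-2}H^2\big)\Delta(u^n).$$
*If $d\le2$, Algorithm CGSA2 satisfies*
$$\Delta(u^{n+1})\le\Big(1-\frac{c\kappa^{-2}}{1+\log(H/h)}\Big)\Delta(u^n).$$
*The constants $\kappa_0$ and $c>0$ are independent of $h$, $\delta$, $H$, $m$, $f$, $\phi$ and $\psi$.*

**PROOF.** Let $T_L$ and $T_L'$ be the numbers of sweeps in SOLVE and GLUE at depth $L$. Then $T_0=k$, $T_0'=0$, and
$$T_L=k(2T_{L-1}+T_{L-1}'),\qquad T_L'=2T_{L-1}'+T_L.$$
Since $k\ge2$, we have $T_L'\le2T_L$, and therefore $T_L\le k(4k)^L$. The depth of $(1/H,1/\delta)$ satisfies $2^L\le1+\log_2(H/\delta)$. This proves the bound on the number of sweeps.

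At each node, $\hat u^n$ is a convex combination of $u^n$ and the values $u^n+w_i$. Hence it lies in $K^h$, and so does $u^{n+1}$. By the first estimate in (14) and Lemma 8(b),
$$J(u^n)-J(\hat u^n)=\frac{\ell(w)}\kappa-\frac{\|Zw\|^2}{2\kappa^2}\ge\frac{P_{1/H,1/\delta}(\ell;w)}\kappa\ge\frac{P^*}{2\kappa}.\tag{19}$$
If $u^n+v\in K^h$, then $Rv\in B$, and the second estimate in (14) gives
$$P^*\ge-J'(u^n)v-\frac\kappa2\|v\|_{H,\Omega}^2.\tag{20}$$

Put $e=u_h-u^n$. Friedrichs' inequality gives $\|e\|_{H,\Omega}^2\lesssim H^{-2}\|e\|^2$. Take $v=\mu e$ in (20), with $\mu=cH^2/\kappa\le1$ and $c$ small. By (2), $P^*\ge\mu\Delta(u^n)$. With (19), this proves the estimate for CGSA1.

For CGSA2 we use the nonlinear coarse interpolant of [7,8]. At each coarse node, let $e_0\in V^H$ take the value nearest to $0$ among the values of $e$ on the adjacent coarse elements. Then $e_0$ and $e_1=e-e_0$ lie pointwise between $0$ and $e$.

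On a coarse element, $|e_1|$ and $H|\nabla e_0|$ are bounded by a constant times the oscillation of $e$ on the surrounding coarse patch. For $d\le2$, the discrete Sobolev inequality bounds the square of this oscillation by $CH^{2-d}(1+\log(H/h))$ times the integral of $|\nabla e|^2$ over the patch. Hence
$$\|e_0\|^2+\kappa\|e_1\|_{H,\Omega}^2\le\mu^{-1}\|e\|^2,\qquad\mu=\frac c{\kappa(1+\log(H/h))}\le1.$$
Use $v=\mu e_1$ in (20), and compare the coarse minimizer with $u^n+\mu e_0$. The sum of $P^*$ and the coarse decrease of $J$ is then at least
$$-\mu J'(u^n)e-\frac\mu2\|e\|^2=\mu\Delta(u^n).$$
Both summands are nonnegative. Convexity and (19) now give $J(u^n)-J(u^{n+1})\ge\mu\Delta(u^n)/(4\kappa)$. ∎

**REMARK 3.** For fixed $\kappa\ge\kappa_0$ and $0<\varepsilon\le\frac12$, Algorithm CGSA1 reduces $\Delta$ by the factor $\varepsilon$ in
$$O\big(H^{-2}(1+\log(H/\delta))^\gamma\log(1/\varepsilon)\big)$$
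sweeps. For CGSA2 and $d\le2$, the factor $H^{-2}$ is replaced by $1+\log(H/h)$, at the cost of one coarse problem per iteration. The dependence on the overlap is thus weaker than every positive power of $H/\delta$. We have not optimized $k$ or $\gamma$, and we make no claim of efficiency for moderate $H/\delta$.

## 5. EXAMPLES

The following examples are computed exactly. In each of them, $a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx$.

In the first example, we show that the parameters of AGSA and MGSA cannot improve the order in Corollary 5. Let $D_1,D_2$ be the halves $\{x_1<\frac12\}$ and $\{x_1>\frac12\}$ of $(0,1)^d$. Assume Condition R with $\delta\le\frac1{12}$, and take $f=0$ and no obstacles. Let $\Pi_i$ be the $a$-orthogonal projection onto $V_i$, and let $\mu$ be the least eigenvalue of $\Pi_1+\Pi_2$.

Interpolating a fixed smooth function gives $v\in V^h$ with $v=1$ on $[\frac14,\frac34]^d$ and $\|v\|\lesssim1$. If $\mu>0$, the functions $v_i=\Pi_i(\Pi_1+\Pi_2)^{-1}v$ satisfy
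$$v_1+v_2=v,\qquad\|v_1\|^2+\|v_2\|^2\le\|v\|^2/\mu.$$
Inside the smaller cube, $v_1=1$ at $x_1=\frac12-3\delta$ and $v_1=0$ at $x_1=\frac12+3\delta$. Thus $\|v_1\|^2\gtrsim1/\delta$, and $\mu\lesssim\delta$ for all $\theta_1,\theta_2$.

The error operator $I-\omega_1\Pi_1-\omega_2\Pi_2$ of AGSA has an eigenvalue at least $1-\mu$. For the orthogonal projections $Q_i=I-\Pi_i$ we have $2-\mu=\|Q_1+Q_2\|\le1+\|Q_1Q_2\|$. So the error operator $Q_2Q_1$ of MGSA has the eigenvalue $\|Q_1Q_2\|^2\ge1-2\mu$. Both convergence factors are at least $1-C\delta$.

In the second example, we show that compatibility cannot simply be omitted from Theorem 3. Let $\Omega=(0,1)$, $h=\frac13$, $\Omega_1=\Omega_2=(0,\frac23)$ and $\Omega_3=\Omega_4=(\frac13,1)$. Take $\theta_2=\theta_4=1$ and $\theta_1=\theta_3=\theta<1$. Identify $v$ with its two nodal values $(v_1,v_2)$. With $\alpha=3(1-\theta)/(3-2\theta)<1$, the spaces $V_1,\dots,V_4$ are spanned by
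$$(1,\alpha),\qquad(1,0),\qquad(\alpha,1),\qquad(0,1).$$
There are admissible weights independent of $\theta$.

Impose $v_1\ge0\ge v_2$, and let $J(v)=\frac12\|v\|^2+v_1-v_2$, so that $u_h=0$. For small $t>0$, the linear part of $J$ determines the sign of the derivative in each subproblem. One step of MGSA is then
$$(t,0)\to(0,-\alpha t)\to(0,-\alpha t)\to(\alpha^2t,0)\to(\alpha^2t,0).$$
The factor $\alpha^2$ tends to $1$ as $\theta\to0$, although $S$ and $\nu$ remain bounded.

In the last example, we consider the plain alternating exchange of Robin data on a uniform mesh of $(0,1)$. Let $\Omega_1=(0,\frac12+\delta)$ and $\Omega_2=(\frac12-\delta,1)$, where $\frac12$ and $\delta\le\frac1{16}$ are multiples of $h$. Each subdomain keeps its own function $u_i$. This function satisfies the discrete obstacle problem at the nodes inside $\Omega_i$, and $g_i(u_i)=g_i(u_{3-i})$ at the inner end point. Put $\sigma_i=\theta_i/(1-\theta_i)$, with the limiting interpretation when $\theta_i=1$.

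Let $f=0$. Take no obstacles on $(\frac12-\delta-l_1,\frac12+\delta+l_2)$, and $\phi=\psi=0$ elsewhere. Here $l_1,l_2\in[\delta,\frac12-\delta]$ are multiples of $h$. The iterates are linear on the free interval, and two successive solves multiply the slope by
$$\rho=\frac{\sigma_1l_2-1}{1+\sigma_1(l_1+2\delta)}\cdot\frac{\sigma_2l_1-1}{1+\sigma_2(l_2+2\delta)}.$$
Choose $l_{3-i}=\frac12-\delta$ if $\sigma_i\ge\delta^{-1/2}$, and $l_{3-i}=\delta$ otherwise. Replacing each $\sigma_i$ by $\sigma=\delta^{-1/2}$ does not increase $|\rho|$. Hence
$$|\rho|\ge\prod_{j=1}^2\frac{|\sigma l_j-1|}{1+\sigma(l_j+2\delta)}\ge1-C\sqrt\delta.$$

For two subdomains, these examples and the theorems above give the following comparison.

(1) In the first example, AGSA with equal weights and MGSA need order $\delta^{-1}$ iterations per digit in the worst case when $\delta\ge2h$, whatever the parameters.

(2) The plain Robin exchange, with any two fixed parameters chosen independently of the obstacles, needs at least order $\delta^{-1/2}$ iterations per digit in the worst case.

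(3) Under Condition R, Algorithm CGSA1 with fixed $\kappa\ge\kappa_0$ needs $O((1+\log(H/\delta))^\gamma)$ sweeps per digit for every load and every pair of obstacles.
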